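# Short Proofs for Stochastic Optimization Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kallus and Mao (2023) justify their stochastic optimization forests by a second-order perturbation theorem and an asymptotic optimality theorem. We give short proofs of both. The first follows from one Taylor expansion of the Lagrangian, without general perturbation theory or the implicit function theorem. The same expansion shows that both approximate splitting criteria are accurate. The second follows from a supermartingale bound on the leaf of a single tree and a variance computation. This argument removes both restrictions on the number of trees, replaces exponential moments by a variance bound, and gives a rate. We also make explicit two hypotheses that the original optimality proof uses tacitly, and show that the theorem fails without them.

## 1. Introduction

Given covariates $x\in\mathbb R^p$, contextual stochastic optimization asks for a decision
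$$z^*(x)\in\arg\min_{z\in\mathcal Z}\bar c(z;x),\qquad \bar c(z;x)=\mathbb E[c(z;Y)\mid X=x],$$
$$\mathcal Z=\{z\in\mathbb R^d:\ h_l(z)=0\ \text{ for } l\le m_0,\quad h_l(z)\le0\ \text{ for } m_0<l\le m\}.$$
The distribution is known only through i.i.d. data $(X_i,Y_i)$, $i=1,\dots,n$. A forest policy (Bertsimas and Kallus 2020) chooses
$$\hat z(x)\in\arg\min_{z\in\mathcal Z}\hat c(z),\qquad \hat c(z)=\sum_{i=1}^n w_i(x)\,c(z;Y_i).$$
Each of $T$ trees spreads unit weight evenly over the observations of its decision sample that share a leaf with $x$. The weights $w_i(x)$ are the averages over the trees.

Kallus and Mao (2023), henceforth KM, choose splits by approximating their effect on decision costs. Their central result is the perturbation theorem behind this approximation (KM Theorem 4, with Theorem 1 as the unconstrained case). They deduce it from Theorem 5.53 of Bonnans and Shapiro (2000), through auxiliary linear and quadratic programs and their duals. A separate argument bounds the errors of the splitting criteria (KM Theorems 2 and 3). Their other headline result, asymptotic optimality (KM Theorem 5), rests on a diameter lemma of Wager and Athey (2018) and a union bound over the trees.

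We prove all of these directly. Section 2 isolates one calculus lemma and applies it to unconstrained problems and to the splitting criteria. Section 3 uses the same lemma to prove the perturbation theorem at full strength. Section 4 proves asymptotic optimality, after two necessary corrections to its statement. Section 5 compares the arguments with earlier ones, and Section 6 concludes. Appendix A covers stochastic constraints, Appendix B gives the counterexamples, and Appendix C contains the proofs. Beyond calculus and elementary probability, the proofs use only the first-order Karush–Kuhn–Tucker (KKT) conditions.

## 2. The Unconstrained Case

### 2.1. Perturbing the Oracle Criterion

Split a region $R_0$ into $R_1$ and $R_2$. For $j=0,1,2$, put $p_j=\mathbb P(X\in R_j)>0$ and $f_j(z)=\mathbb E[c(z;Y)\mid X\in R_j]$. For fixed $j\in\{1,2\}$ and $t\in[0,1]$, let
$$F_t=f_0+t(f_j-f_0),\qquad v_j(t)=\min_{\mathcal Z}F_t,$$
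and let $z_j(t)$ be any minimizer. The oracle score of the split is $\mathcal C^{\rm oracle}=p_1v_1(1)+p_2v_2(1)$. *Inf-compactness* means that, for some $\alpha$, the sets $\{z\in\mathcal Z:F_t(z)\le\alpha\}$ are nonempty and uniformly bounded for all small $t\ge0$.

In this section $\mathcal Z=\mathbb R^d$.

**Theorem 1 (Unconstrained Perturbation; KM Theorem 1).** *Suppose that $f_0,f_j$ are $C^2$, inf-compactness holds, and $f_0$ has a unique minimizer $z_0$ with $H=\nabla^2f_0(z_0)$ positive definite. Then, as $t\downarrow0$,*
$$v_j(t)=F_t(z_0)-\tfrac12t^2\,\nabla f_j(z_0)^\top H^{-1}\nabla f_j(z_0)+o(t^2),$$
$$z_j(t)=z_0-tH^{-1}\nabla f_j(z_0)+o(t).$$

Compactness already supplies the perturbed minimizers, so they need only be located. The next lemma does this for any nondegenerate critical point, including a saddle point.

**Lemma 1 (One Newton Step).** *Let a $C^2$ function $\Psi$, a point $w$, and an invertible symmetric matrix $M$ depend on a parameter tending to a limit. Suppose that $M$ and $M^{-1}$ stay bounded, and that $\nabla^2\Psi(w+u)=M+o(1)$ whenever $u\to0$. If $\Psi$ has a critical point $\tilde w=w+o(1)$, then, with $G=\nabla\Psi(w)$,*
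$$\tilde w=w-M^{-1}G+o(\|G\|).$$
*Moreover, $\Psi(\tilde w)$ and $\Psi(w-M^{-1}G)$ both equal*
$$\Psi(w)-\tfrac12G^\top M^{-1}G+o(\|G\|^2).$$

### 2.2. Approximate Splitting Criteria

Setting $t=1$ in the two expansions leads to the criteria of KM:
$$\mathcal C^{\text{apx-risk}}=-\tfrac12\sum_{j=1,2}p_j\nabla f_j(z_0)^\top H^{-1}\nabla f_j(z_0),$$
$$\mathcal C^{\text{apx-soln}}=\sum_{j=1,2}p_jf_j\big(z_0-H^{-1}\nabla f_j(z_0)\big).$$
The last assertion of Lemma 1 handles both at once.

**Theorem 2 (Accuracy of the Criteria; KM Theorems 2 and 3).** *Let the diameter $\mathcal D_0$ of $R_0$ tend to zero, and assume the following.*

1. *$\bar c(\cdot\,;x)$ is $C^2$, and at every $z$ its gradient and Hessian are $L$-Lipschitz in $x$.*
2. *For each split and $j=1,2$, the minimizers $z_j(t)$, $0\le t\le1$, are unique and form a bounded set.*
3. *$R_0$ and $z_0$ stay in fixed compact sets, and $H\succeq\mu I$ for a fixed $\mu>0$.*

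*Then $\mathcal C^{\rm oracle}-p_0f_0(z_0)-\mathcal C^{\text{apx-risk}}$ and $\mathcal C^{\rm oracle}-\mathcal C^{\text{apx-soln}}$ are both $o(p_0\mathcal D_0^2)$.*

Condition 3 spells out the uniformity that the little-$o$ presupposes. The function $f_0$ changes as $R_0$ shrinks, whereas KM's proof treats it as fixed.

## 3. The Constrained Case

Now allow general $\mathcal Z$. Let $K$ index the equality constraints and the inequalities active at $z_0$. Write $h=(h_l)_{l\in K}$, and let $A$ be the Jacobian of $h$ at $z_0$. Multipliers vanish outside $K$, so we index them by $K$.

**Theorem 3 (Constrained Perturbation; KM Theorem 4).** *Assume the following.*

1. *$f_0$, $f_j$ and the constraint functions are $C^2$.*
2. *$f_0$ has a unique minimizer $z_0$ over $\mathcal Z$.*
3. *Inf-compactness holds.*
4. *$z_0$ has exactly one Lagrange multiplier $\nu_0$, and its entries for the active inequalities are positive.*
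5. *$H=\nabla^2f_0(z_0)+\sum_{l\in K}\nu_{0,l}\nabla^2h_l(z_0)$ is positive definite on $\ker A$.*

*Put $g=\nabla f_j(z_0)-\nabla f_0(z_0)$. Then the system*
$$M\begin{pmatrix}d_z\\ \xi\end{pmatrix}=-\begin{pmatrix}g\\0\end{pmatrix},\qquad M=\begin{pmatrix}H&A^\top\\A&0\end{pmatrix},\tag{1}$$
*has a unique solution, and as $t\downarrow0$,*
$$v_j(t)=F_t(z_0)+\tfrac12t^2\big(d_z^\top Hd_z+2d_z^\top g\big)+o(t^2),$$
$$z_j(t)=z_0+td_z+o(t).$$

These are KM's hypotheses without the Mangasarian–Fromovitz condition, which is redundant. The idea is that positive multipliers stay positive, so active constraints stay active. Each perturbed minimizer, paired with its multiplier, is then a critical point of the Lagrangian, and the critical value is $v_j(t)$. Since $M$ is the Hessian of the Lagrangian in both variables, Lemma 1 gives the two expansions together.

## 4. Asymptotic Optimality

Fix $x$ in the support $\mathcal X$ of $X$, and a set $\mathcal J\subseteq\{1,\dots,p\}$ of relevant coordinates. Rescale so that $[0,1]^p$ is the smallest box containing $\mathcal X$, and take it as the root of each tree. All boxes are axis-parallel. The integers $s,k,T$ may depend on $n$, and the other constants may not.

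**Assumption 1 (Trees).** Each tree has index sets $\mathcal I^{\rm dec}\subseteq\mathcal I$, drawn independently of the data, with $|\mathcal I|=s$. For some $\omega\in(0,1/2]$ and $\pi>0$:

1. Each child receives at least a fraction $\omega$ of its parent's $\mathcal I$-observations. Each leaf has fewer than $2k$ observations from $\mathcal I$ and at least $k$ from $\mathcal I^{\rm dec}$.
2. For $j\in\mathcal J$, let $q_r$ be the probability that the $r$th split on the path to $x$ is along coordinate $j$, given the data, the index sets and the earlier splits. If the path has $D$ splits, then $\sum_{r\le D}q_r\ge\pi D/p$.
3. The tree is grown without using the responses $Y_i$, $i\in\mathcal I^{\rm dec}$.

The set $\mathcal I$ may be the tree's whole subsample or, following Wager and Athey, its decision part.

**Assumption 2 (Distribution).** There are a compact set $C\subseteq\mathcal Z$ and positive constants $\kappa,a,B,L,\sigma$ such that:

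1. $X$ has density at most $\kappa$, and $\mathbb P(X\in R)\ge a\operatorname{vol}(R)$ for every box $R\subseteq[0,1]^p$ containing $x$.
2. $C$ contains $z^*(x)$ and, with probability tending to one, $\hat z(x)$.
3. $|c(z;y)-c(z';y)|\le b(y)\|z-z'\|$ on $C$, where $\mathbb E[b(Y)\mid X]\le B$.
4. $|\bar c(z;x')-\bar c(z;x)|\le L\|x'_{\mathcal J}-x_{\mathcal J}\|$ for $z\in C$ and $x'\in\mathcal X$.
5. $\operatorname{Var}(c(z;Y)\mid X)\le\sigma^2$ for $z\in C$.

**Theorem 4 (Asymptotic Optimality; KM Theorem 5).** *Let Assumptions 1 and 2 hold, with $k\to\infty$ and $s/k\to\infty$. There is $\beta>0$ such that, for any number of trees,*
$$\mathbb E\sup_{z\in C}|\hat c(z)-\bar c(z;x)|=O\big(k^{-1/(d+2)}+(k/s)^\beta\big).$$
*Consequently, $\bar c(\hat z(x);x)\to\min_{z\in\mathcal Z}\bar c(z;x)$ in probability.*

KM obtain convergence in probability. They also require exponential moments, $\log T=o(k)$, and $T=o(s/k)$. Apart from evident misprints, such as allowing $\pi=0$, their printed hypotheses need two corrections. Both are built into Assumption 2, and Appendix B shows that the printed theorem is false without either one.

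First, KM state their moment bounds only at $X=x$, but their proof applies them at the sample points. We state them as they are used.

Second, KM allow a density bounded above and below on any compact support, but the diameter lemma they invoke concerns a cube. Under their density bounds, our condition 1 holds at every $x$ when $\mathcal X$ is a box. For arbitrary compact $\mathcal X$, it holds at every interior point and at almost every point (Appendix B).

The proof of Theorem 4 uses two lemmas. Write $P(R)=\mathbb P(X\in R)$ and $N(R)=\#\{i\in\mathcal I:X_i\in R\}$.

**Lemma 2 (Box Counts).** *Let $\Lambda=(4p+2)\log s+4p\kappa$. With probability at least $1-2/s$, every box $R\subseteq[0,1]^p$ satisfies*
$$N(R)\le2sP(R)+\Lambda,\qquad sP(R)\le2N(R)+\Lambda.$$

**Lemma 3 (Leaf Width).** *For $j\in\mathcal J$, let $\ell_j$ be the $j$th side length of the leaf containing $x$ in any one tree. There is $\beta\in(0,1)$ such that $\mathbb E\,\ell_j\le(2k/s)^\beta+2/s$ for all large $s$.*

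## 5. Discussion

### 5.1. Comparison to Sensitivity Analysis

The shortest earlier route to Theorem 3 that we know is that of Fiacco (1976), presented by Pacaud (2025) and sketched heuristically by KM. It constructs a differentiable branch of KKT points by the implicit function theorem. One must then identify the global minimizers with that branch and differentiate the optimal value twice along it.

Our proof keeps the nonsingularity of $M$ and the convergence of minimizers and multipliers, which that route also needs. The three-line proof of Lemma 1 replaces both the construction of the branch and the differentiation along it. The same lemma replaces KM's separate functional expansion for the splitting criteria.

The ingredients are classical. Linearizing an equation at a root already known to converge is Cramér's (1946) argument for likelihood equations. The link between unique multipliers and constraint qualifications is due to Kyparisis (1985).

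### 5.2. Comparison to Forest Consistency Proofs

The idea that balanced random splits shrink leaves appears in Meinshausen (2006). Wager and Athey (2018) quantify it for uniform covariates, using a tail bound on the number of splits and concentration results of Wager and Walther (2015). Bertsimas and McCord (2019) apply such trees to optimization.

Two recent treatments are close to ours. Bladt and Lemvig (2026) give elementary consistency proofs for honest trees. Their results for regular trees use an additional coordinatewise regularity condition and leaf sizes above $\sqrt n$. Bettinger, Portier and Saumard (2026) use Vapnik–Chervonenkis theory, with independently drawn split coordinates. The lower bound in our Assumption 2.1 is a version of their minimal mass condition. Lemma 3 is self-contained, allows any leaf size, and needs only KM's bound on the average split probability.

Contracting the expected side length is a familiar device (e.g., Denil et al. 2014), and our supermartingale adapts it to averaged probabilities. Lemma 2 is a special case of Vapnik's relative deviation bounds, up to constants (see Anthony and Shawe-Taylor 1993). Passing from one tree to an average is also standard (Biau et al. 2008).

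Averaging matters here for correctness as well as brevity. KM argue that the leaves of all $T$ trees shrink simultaneously, which can fail under their conditions. Take median splits along independent uniform coordinates, with $p=10$, $s/k=2^D$ and $T=\lceil2^{D/2}\rceil$. The path to $x$ avoids coordinate 1 with probability $0.9^D$. Since $0.9^DT\to\infty$, this happens in some tree with probability tending to one.

## 6. Concluding Remarks

The perturbation results come from one Newton step, applied to the objective or to the Lagrangian. Asymptotic optimality comes from the bias and variance of one tree. That argument does not use the splitting criterion, so it leaves open how much optimization-aware splits improve the rate.

## Appendix A. Stochastic Constraints

KM's Appendix A also lets the constraints vary with the region. This replaces $h_l$ by $h_l+t\eta_l$, where $\eta_l$ is $C^2$ and is zero for deterministic constraints. Write $\eta=(\eta_l)_{l\in K}$.

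**Theorem 5.** *Assume the conditions of Theorem 3, with inf-compactness referring to the perturbed feasible sets. Put*
$$g=\nabla(f_j-f_0+\nu_0^\top\eta)(z_0),\qquad (d_z,\xi)=-M^{-1}(g,\eta(z_0)).$$
*Then the expansions of Theorem 3 hold, with $t\nu_0^\top\eta(z_0)$ added to that of $v_j(t)$.*

## Appendix B. The Two Corrections

Both examples use $\mathcal Z=C=[0,1]$, $c(z;y)=z(1-y)$, $b(y)=1+|y|$ and $x=0$. There is one tree, with median splits on $\mathcal I=\mathcal I^{\rm dec}$, and $r\to\infty$. Each example satisfies KM's printed hypotheses.

**Example 1 (Moments at $x$ Alone).** Let $X$ be uniform on $[0,1]$. Given $X=u>0$, let $Y=2e^{1/u}$ with probability $e^{-1/u}$, and $Y=0$ otherwise. Given $X=0$, let $Y=2$. Then $\bar c(z;u)=-z$ and $\mathbb E[b(Y)\mid X]=3$, and all exponential moments at $x$ are finite.

Take $k=2^r$ and $s=k^2$. With probability tending to one, the leaf's covariates lie in $[0,2/k]$. The probability of any nonzero response there is at most $se^{-k/2}\to0$. So with probability tending to one, $\hat z(x)=0$ and the excess cost is 1.

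**Example 2 (A Boundary Point).** Let $X$ be uniform on the union of the triangle $\{0\le u_1\le u_2\le1\}$ and the square $[2,3]\times[0,1]$. Let $Y$ be the first coordinate of $X$, so that $\bar c(z;0)=z$. Take $k=r$ and $s=8^rk$. Split $2r$ times along coordinate 2 and then $r$ times along coordinate 1, which gives $\pi=2/3$.

The strip $\{u_2\le3\cdot4^{-r}\}$ has probability at least $2\cdot4^{-r}$. With probability tending to one it therefore contains the lowest $4^{-r}s$ observations, which include those of the leaf. The expected number of observations in both the strip and the triangle is $3\cdot16^{-r}s=o(k)$. Hence the leaf mean of $Y$ is at least $2-o_p(1)$. With probability tending to one, $\hat z(x)=1$ and the excess cost is 1.

**Such points are exceptional.** Suppose the density is at least $\kappa_0>0$ on $\mathcal X$. The strong density theorem (Saks 1937, Chapter IV) states that, for almost every $x\in\mathcal X$,
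$$\operatorname{vol}(R\cap\mathcal X)/\operatorname{vol}(R)\to1$$
as the diameter of a box $R\ni x$ tends to zero. At interior points this is immediate. At any such $x$, shrinking a box $R\ni x$ toward $x$ by a small fixed factor $\delta$ gives $P(R)\ge\frac12\kappa_0\delta^p\operatorname{vol}(R)$. This is the lower bound in Assumption 2.1.

## Appendix C. Proofs

### C.1. Proofs for Sections 2 and 3

**Proof of Lemma 1.** Integrating the Hessian from $w$ to $\tilde w$ gives $0=G+(M+o(1))(\tilde w-w)$. This proves the first claim and shows that $G\to0$. For the second, substitute $u=-M^{-1}G+o(\|G\|)$ into Taylor's formula
$$\Psi(w+u)=\Psi(w)+G^\top u+\tfrac12u^\top Mu+o(\|u\|^2).\qquad\square$$

We use the KKT conditions in the following form (Bertsekas 1999, Proposition 3.3.1). Suppose that, at a local minimizer of a $C^1$ program with objective $F$, the gradients of the equality and active inequality constraints are linearly independent. Then $\nabla F+\sum_l\nu_l\nabla h_l=0$ there, for some $\nu$ that is nonnegative on inequalities and zero on inactive ones.

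**Proof of Theorems 1 and 3.** Theorem 1 is the case without constraints, so we prove Theorem 3.

*Step 1: $M$ is invertible.* If $A^\top\zeta=0$, then $\nu_0+\varepsilon\zeta$ is also a multiplier for small $\varepsilon$, because its inequality entries remain positive. Uniqueness forces $\zeta=0$, so $A$ has independent rows. Now suppose $Hu+A^\top\zeta=0$ and $Au=0$. Then $u^\top Hu=0$, so $u=0$ by condition 5, and hence $\zeta=0$.

*Step 2: minimizers give critical points.* By inf-compactness, the minimizers $z_t=z_j(t)$ exist and are bounded for small $t$. Since $F_t(z_t)\le F_t(z_0)$, every limit point as $t\downarrow0$ minimizes $f_0$ over $\mathcal Z$. Thus $z_t\to z_0$.

For small $t$, the constraints outside $K$ are therefore inactive at $z_t$, and the Jacobian $A_t$ of $h$ at $z_t$ has independent rows. The KKT conditions give $\nabla F_t(z_t)+A_t^\top\nu_t=0$, so
$$\nu_t=-(A_tA_t^\top)^{-1}A_t\nabla F_t(z_t)\longrightarrow\nu_0.$$
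The inequality entries of $\nu_t$ are eventually positive, which forces $h(z_t)=0$. Hence $(z_t,\nu_t)$ is a critical point of
$$\Psi_t(z,\nu)=F_t(z)+\nu^\top h(z),$$
with critical value $v_j(t)$.

*Step 3: expansion.* At $w=(z_0,\nu_0)$ we have $\Psi_t(w)=F_t(z_0)$ and $\nabla\Psi_t(w)=t(g,0)$. Also, $\nabla^2\Psi_t(w+u)\to M$ as $t,u\to0$. Lemma 1 gives
$$z_t=z_0+td_z+o(t),\qquad v_j(t)=F_t(z_0)+\tfrac12t^2d_z^\top g+o(t^2).$$
By (1), $d_z^\top Hd_z=-d_z^\top g$, so $d_z^\top g=d_z^\top Hd_z+2d_z^\top g$. $\square$

**Proof of Theorem 2.** Both $f_j$ and $f_0$ are averages of $\bar c(\cdot\,;x)$ over points of $R_0$. Their gradients and Hessians therefore differ by at most $L\mathcal D_0$. By condition 1, $\nabla_z^2\bar c$ is jointly continuous, so it is bounded and uniformly continuous on compact sets. Thus $H$ is bounded, and $\nabla^2F_t(z_0+u)=H+o(1)$ as $u,\mathcal D_0\to0$, uniformly in $t\in[0,1]$.

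In particular, for small $\mathcal D_0$ we have $\nabla^2F_t\succeq\mu I/2$ on a ball of fixed radius about $z_0$. Since $\|\nabla F_t(z_0)\|\le L\mathcal D_0$, any critical point in that ball lies within $2L\mathcal D_0/\mu$ of $z_0$. The path $z_j(t)$ starts at $z_0$, and it is continuous because the minimizers are unique and bounded. It cannot cross the annulus between these two radii, so $z_j(1)-z_0\to0$.

Apply Lemma 1 with $\Psi=f_j$, $w=z_0$ and $M=H$. Here $\|G\|\le L\mathcal D_0$, so both value expansions have error $o(\mathcal D_0^2)$. Multiply by $p_j$, sum over $j$, and use $p_1f_1+p_2f_2=p_0f_0$. $\square$

### C.2. Proofs for Section 4

**Proof of Lemma 2.** A binomial variable $N$ with mean $\lambda$ satisfies $\mathbb Ee^{\theta N}\le\exp(\lambda(e^\theta-1))$. Hence $\mathbb Ee^{N-2\lambda}\le1$ and $\mathbb Ee^{\lambda/2-N}\le1$. By Markov's inequality, each of
$$N\le2\lambda+u,\qquad\lambda\le2N+2u$$
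fails with probability at most $e^{-u}$.

Take $u=(2p+1)\log s$. At most $s^{2p}$ boxes of positive volume have their corners on the grid of mesh $1/s$. With probability at least $1-2/s$, both inequalities hold for all of them, and no sample point lies on a grid hyperplane. Rounding any box outward or inward to the grid, possibly to the empty set, changes $sP(R)$ by at most $2p\kappa$. Outward rounding gives the first claim and inward rounding gives the second. $\square$

**Proof of Lemma 3.** Condition on the data and index sets, and suppose the event of Lemma 2 holds. Call a split *large* if its parent contains at least $N_0=2\Lambda/\omega$ observations, and *small* otherwise.

*Large splits shorten a side.* Suppose a large split removes the box $S$ from a node $R\ni x$. Since $N(S)\ge\omega N(R)$, Lemma 2 gives $sP(S)\ge\omega N(R)/4$ and $sP(R)\le3N(R)$. Therefore
$$\kappa\operatorname{vol}(S)\ge P(S)\ge\frac{\omega}{12}P(R)\ge\frac{a\omega}{12}\operatorname{vol}(R).$$
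So the side being split loses at least the fraction $\rho=a\omega/(12\kappa)$ of its length.

*Few splits are small.* Each split multiplies the count by a factor in $[\omega,1-\omega]$. Thus at most $(\log N_0)/\omega$ splits on the path are small. If any is small, then $D\ge\log(s/N_0)/\log(1/\omega)$. Since $N_0=O(\log s)$, at most $\pi D/(2p)$ splits are small once $s$ is large. Assumption 1.2 and the bound $\omega^Ds<2k$ now give
$$\sum_{r\text{ large}}q_r\ \ge\ \frac{\pi D}{2p}\ \ge\ Q:=\frac{\pi\log(s/(2k))}{2p\log(1/\omega)}.$$

*The supermartingale.* Let $\ell^{(r)}$ be the $j$th side length after $r$ splits. Whether split $r$ is large is known before it is made. If it is large, then
$$\mathbb E[\ell^{(r)}\mid\text{past}]\le(1-\rho q_r)\,\ell^{(r-1)}\le e^{-\rho q_r}\ell^{(r-1)}.$$
Otherwise $\ell^{(r)}\le\ell^{(r-1)}$. Hence
$$\ell^{(r)}\exp\Big(\rho\sum_{i\le r,\ i\text{ large}}q_i\Big),$$
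stopped at the leaf, is a supermartingale starting at 1. It stops within $s$ steps, so the conditional mean of $\ell_j$ is at most
$$e^{-\rho Q}=(2k/s)^\beta,\qquad\beta=\frac{\rho\pi}{2p\log(1/\omega)}.$$
Since $\ell_j\le1$, the exceptional event of Lemma 2 adds at most $2/s$. $\square$

**Proof of Theorem 4.** The forest's objective is an average of tree objectives. By the triangle inequality, it suffices to prove the expectation bound for one tree. Its weights sum to 1, are at most $1/k$, and vanish outside the leaf of $x$. By Assumption 2.4,
$$|\hat c(z)-\bar c(z;x)|\le L\sum_{j\in\mathcal J}\ell_j+|\Delta(z)|,\qquad\Delta(z)=\sum_iw_i\big(c(z;Y_i)-\bar c(z;X_i)\big).$$
By Lemma 3, the first term has mean $O((k/s)^\beta)$.

Given the covariates, the index sets and the tree, the weights are fixed. By Assumption 1.3, the responses in $\mathcal I^{\rm dec}$ are then independent, with laws $Y\mid X=X_i$. Thus $\mathbb E\Delta(z)^2\le\sigma^2/k$. Moreover, $\Delta$ is Lipschitz on $C$ with constant $\sum_iw_i(b(Y_i)+B)$, whose mean is at most $2B$.

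Take an $\varepsilon$-net $\mathcal N\subseteq C$ with $O(\varepsilon^{-d})$ points. Then
$$\mathbb E\sup_C|\Delta|\le\Big(\sum_{z\in\mathcal N}\mathbb E\Delta(z)^2\Big)^{1/2}+2B\varepsilon=O\big(\varepsilon^{-d/2}k^{-1/2}+\varepsilon\big).$$
Choosing $\varepsilon=k^{-1/(d+2)}$ proves the bound. Finally, when $\hat z(x)\in C$, the inequality $\hat c(\hat z(x))\le\hat c(z^*(x))$ gives
$$0\le\bar c(\hat z(x);x)-\bar c(z^*(x);x)\le2\sup_{z\in C}|\hat c(z)-\bar c(z;x)|.\qquad\square$$

### C.3. Proof for Appendix A

**Proof of Theorem 5.** The point $z_0$ may now be infeasible, so we first find feasible points $y_t\to z_0$. We use a standard penalty device (cf. Ioffe 1979). Put $h^t=h+t\eta$. By Step 1 in the proof of Theorem 3, there are $\varepsilon>0$ and a closed ball about $z_0$ on which, for small $t$, the Jacobian $J$ of $h^t$ satisfies $\|J^\top u\|>\varepsilon$ for all unit vectors $u$.

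Let $y_t$ minimize $\|h^t(y)\|+\varepsilon\|y-z_0\|$ on this ball. Comparison with $z_0$ gives $\varepsilon\|y_t-z_0\|\le t\|\eta(z_0)\|$, so $y_t\to z_0$ and $y_t$ is eventually interior. If $h^t(y_t)\ne0$, the first term has a gradient of norm greater than $\varepsilon$ at $y_t$. A short step against that gradient would lower the sum, a contradiction. So $h^t(y_t)=0$, and $y_t$ is feasible for small $t$.

Repeat Steps 2 and 3, using $F_t(z_t)\le F_t(y_t)$ and $\Psi_t=F_t+\nu^\top h^t$. Now
$$\Psi_t(w)=F_t(z_0)+t\nu_0^\top\eta(z_0),\qquad\nabla\Psi_t(w)=t(g,\eta(z_0)).$$
Lemma 1 gives the expansion of $z_t$, and the coefficient of $t^2/2$ in the value is
$$g^\top d_z+\eta(z_0)^\top\xi=g^\top d_z-d_z^\top A^\top\xi=d_z^\top Hd_z+2d_z^\top g.\qquad\square$$
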